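\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ex}{\operatorname{ex}}

\title[Auxiliary atoms in sequential decompositions]{Sequential decomposition of propositional logic programs: tight bounds on auxiliary atoms for large alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Anti\'c decomposed acyclic propositional Horn programs into single-rule programs and asked for a comparable result for arbitrary programs that avoids auxiliary atoms. We determine the worst-case number of auxiliary atoms needed for a decomposition into single-rule programs. Over $n\geq 641$ atoms it is exactly $n$. The lower bound holds for products of any length and any bracketing, and even for factors with $2^{\Omega(n)}$ rules. If the product only has to be subsumption equivalent to the program, the number is exactly $n-1$ for all sufficiently large $n$. We also give an upper bound for each nonempty program which is zero for acyclic programs.
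\end{abstract}

\maketitle

\section{Introduction}

The sequential composition of two propositional Horn programs resolves every body atom of the first program with a rule of the second. Anti\'c \cite{Antic24} introduced this operation as a tool for assembling programs from simple parts and proved two decomposition theorems. The first says that an acyclic program is a product of \emph{single-rule programs}, each consisting of one non-tautological rule and some tautologies $a\leftarrow a$ \cite[Theorem 31]{Antic24}. The second applies to arbitrary programs, but it doubles the alphabet by adding a copy of every atom \cite[Theorem 32]{Antic24}. He left open whether arbitrary programs have decompositions like those of acyclic programs without auxiliary atoms \cite[Problem 34]{Antic24}.

The \textbf{purpose of this paper} is to extend the acyclic decomposition theorem to all programs with the optimal worst-case number of auxiliary atoms. The ideas of \cite{Antic24} readily give the upper bound $n$ for programs over $n$ atoms. One might expect that far fewer suffice: a product may be arbitrarily long and may reuse its atoms, and every Boolean map can be computed one coordinate at a time with no extra memory \cite{BGT,GR}. We show that, for large alphabets, not even one atom can be saved.

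Our \textbf{main results} are the following, where $n$ is the number of atoms.
\begin{enumerate}
\item Every nonempty program $P$ is a product of single-rule programs with $\ex(P)$ auxiliary atoms (Theorem \ref{thm:upper}). The parameter $\ex(P)$ is at most $n$, and it is zero for all acyclic programs and for some cyclic ones.

\item For $n\geq 641$, exactly $n$ auxiliary atoms are needed in the worst case (Theorem \ref{thm:main}). In fact, there is a program such that each of its decompositions with $q<n$ auxiliary atoms has a factor with at least
\[
(n-q)\left\lfloor 2^{\lfloor (n-1)/32\rfloor}/n^2\right\rfloor
\]
rules having two or more body atoms. So Anti\'c's problem has a negative answer for single-rule factors. For large $n$ the answer stays negative if we admit all Krom programs, including permutations, and all programs with subexponentially many rules as factors.

\item Modulo subsumption equivalence, exactly $n-1$ auxiliary atoms are needed in the worst case, for all sufficiently large $n$ (Theorem \ref{thm:ss}). The lower bound comes from an exact trade-off, for such $n$, between the number of auxiliary atoms and the number of atoms that one factor may recompute (Theorem \ref{thm:tradeoff}).
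\end{enumerate}

The lower bounds are the main contribution. We compare them with earlier work, and describe where the techniques come from, in \S\ref{sec:related}.

\section{Preliminaries}

This section fixes notation, mostly following \cite{Antic24}.

\subsection{Programs and Composition}

A \emph{rule} over a finite alphabet $V$ has the form $a\leftarrow B$, with \emph{head} $a\in V$ and \emph{body} $B\subseteq V$. A \emph{program} is a set of rules. A rule is \emph{Krom} if its body has at most one atom, and a program is Krom if all its rules are. A \emph{tautology} is a rule $a\leftarrow a$, and $1_I:=\{a\leftarrow a\mid a\in I\}$ for $I\subseteq V$. A \emph{single-rule program} has exactly one rule that is not a tautology.

The \emph{sequential composition} of $P$ and $R$ is
\[
PR:=\Big\{a\leftarrow\bigcup_{c\in B}C_c \;\Big|\; (a\leftarrow B)\in P\text{ and }(c\leftarrow C_c)\in R\text{ for each }c\in B\Big\}.
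\]
It is not associative \cite[Example 10]{Antic24}, so a product of several programs comes with a bracketing. The product $(\cdots((Q_1Q_2)Q_3)\cdots)Q_\ell$ is called \emph{left-bracketed}.

A program is \emph{acyclic} if there is a \emph{level mapping} $V\to\{0,1,2,\ldots\}$ under which the head of each rule is strictly above all its body atoms.

The \emph{van Emden--Kowalski operator} of $P$ is the monotone map
\[
T_P(I):=\{a\mid (a\leftarrow B)\in P\text{ for some }B\subseteq I\},\qquad I\subseteq V.
\]
Programs with the same operator are \emph{subsumption equivalent} \cite{Maher}. The definitions give
\begin{equation}\label{eq:T}
T_{PR}=T_P\circ T_R;
\end{equation}
see \cite[Theorem 35]{Antic24}.

\subsection{Decompositions}

Throughout, $A$ is an alphabet of $n\geq1$ atoms, $X$ is a set of $q$ \emph{auxiliary atoms} disjoint from $A$, and $V:=A\cup X$.

\begin{definition}
A \emph{decomposition with $q$ auxiliary atoms} of a program $P$ over $A$ is a sequence of programs $Q_1,\ldots,Q_\ell$ over $V$, $\ell\geq1$, whose product equals $P$ for some bracketing. The $Q_t$ are its \emph{factors}.
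\end{definition}

There is no bound on $\ell$, and the auxiliary atoms need not all occur.

\section{Decomposition into Single-Rule Programs}

In this section we decompose an arbitrary program by renaming its body atoms so that it becomes acyclic. We use atoms of $A$ as new names wherever possible.

\subsection{Acyclic Programs}

The next lemma is the existence part of \cite[Theorem 31]{Antic24}. We include a proof to make the bracketing explicit.

\begin{lemma}\label{lem:acyclic}
An acyclic program with $m\geq1$ rules is a left-bracketed product of $m$ single-rule programs over the same alphabet.
\end{lemma}

\begin{proof}
List the rules as $r_s=(c_s\leftarrow B_s)$, $1\leq s\leq m$, with the levels of the heads non-decreasing. Put $N_s:=B_1\cup\dots\cup B_s$ and $H_s:=\{c_u\mid u>s\}$. Acyclicity gives $N_s\cap H_{s-1}=\emptyset$. Let
\[
Q_s:=\{r_s\}\cup 1_{N_{s-1}\cup H_s}.
\]
We claim that the left-bracketed product of $Q_1,\ldots,Q_s$ is $\{r_1,\ldots,r_s\}\cup1_{H_s}$. This is clear for $s=1$. For $s>1$, an atom of $N_{s-1}$ is the head of only its tautology in $Q_s$, so $\{r_1,\ldots,r_{s-1}\}Q_s=\{r_1,\ldots,r_{s-1}\}$. Also $1_{H_{s-1}}Q_s=\{r_s\}\cup1_{H_s}$. This proves the claim, and $H_m=\emptyset$.
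\end{proof}

\subsection{Arbitrary Programs}

Let $P$ be a program over $A$. For $J\subseteq A$, let $N(J)$ be the union of the bodies of the rules of $P$ with head in $J$.

\begin{definition}
The \emph{excess} of $P$ is
\[
\ex(P):=\min_{(a_1,\ldots,a_n)}\ \max_{1\leq t\leq n}\ \big(|N(\{a_1,\ldots,a_t\})|-t+1\big),
\]
where the minimum ranges over all enumerations of $A$.
\end{definition}

Clearly $0\leq\ex(P)\leq n$. If $P$ is acyclic, an enumeration by non-decreasing level satisfies $N(\{a_1,\ldots,a_t\})\subseteq\{a_1,\ldots,a_{t-1}\}$, so $\ex(P)=0$.

\begin{example}
The program $\{a\leftarrow\emptyset,\ b\leftarrow c,\ c\leftarrow\{b,c\}\}$ is not acyclic, but the enumeration $(a,b,c)$ shows that its excess is zero.
\end{example}

\begin{theorem}\label{thm:upper}
Every nonempty program $P$ over $A$ has a left-bracketed decomposition into at most $|P|+2n$ single-rule programs with $\ex(P)$ auxiliary atoms.
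\end{theorem}

\begin{proof}
Let $q=\ex(P)$ and fix an optimal enumeration. For an injection $\psi\colon N(A)\to V$, write $P_\psi:=\{a\leftarrow\psi(B)\mid(a\leftarrow B)\in P\}$.

The sets $N(\{a_1,\ldots,a_t\})$ increase with $t$ and have at most $q+t-1$ elements. By extending it step by step, we therefore find an injection $\varphi\colon N(A)\to V$ with
\[
\varphi(N(\{a_1,\ldots,a_t\}))\subseteq X\cup\{a_1,\ldots,a_{t-1}\}\qquad(1\leq t\leq n).
\]
Giving level $0$ to $X$ and level $t$ to $a_t$ shows that $P_\varphi$ is acyclic. By Lemma \ref{lem:acyclic}, it is a left-bracketed product of $|P|$ single-rule programs.

It remains to undo the renaming. If $v$ is outside the image of an injection $\psi$ and $u=\psi(c)$, then
\[
P_\psi\big(\{u\leftarrow v\}\cup1_{V-\{u\}}\big)=P_{\psi'},
\]
where $\psi'$ sends $c$ to $v$ and otherwise agrees with $\psi$. Call this \emph{moving $c$ to $v$}. Some atom is always outside the image, because $|N(A)|<|V|$.

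Suppose $\psi(c)\neq c$. If $c=\psi(c')$ for some $c'$, first move $c'$ to an atom outside the image. Then move $c$ to $c$. This creates a new fixed point and disturbs no old one. Starting from $P_\varphi$, we reach $P$ after at most $2n$ moves.
\end{proof}

For $n\geq2$ the empty program needs no auxiliary atoms, since it equals $\{a\leftarrow b\}\{a\leftarrow b\}$ for $a\neq b$.

\section{The Number of Auxiliary Atoms}\label{sec:lower}

In this section we prove that $n$ auxiliary atoms can be necessary. We first describe rules that belong to a product under every bracketing. We then construct the hard programs and analyze their decompositions.

\subsection{Derivations}\label{sec:derivations}

Fix programs $Q_1,\ldots,Q_\ell$ over $V$. A \emph{node} on \emph{layer} $t$ is a pair $(t,c)$ with $0\leq t\leq\ell$ and $c\in V$. For $I\subseteq V$, put
\[
I_\ell:=I,\qquad I_{t-1}:=T_{Q_t}(I_t)\quad(1\leq t\leq\ell).
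\]
The node $(t,c)$ is \emph{true under $I$} if $c\in I_t$, and \emph{false under $I$} otherwise. By \eqref{eq:T}, we have $I_0=T_\Pi(I)$ for every bracketed product $\Pi$ of $Q_1,\ldots,Q_\ell$.

\begin{definition}
A \emph{derivation} from the node $(t,c)$ consists of sets $D_t=\{c\},D_{t+1},\ldots,D_\ell$ and, for each $t\leq s<\ell$ and $u\in D_s$, one \emph{selected} rule of $Q_{s+1}$ with head $u$. We require that $D_{s+1}$ is the union of the bodies of the rules selected for $D_s$. The \emph{nodes} of the derivation are the pairs $(s,u)$ with $u\in D_s$, and its \emph{result} is $D_\ell$. A \emph{result of a node} is the result of some derivation from it.
\end{definition}

If $v$ is a node of a derivation, following the same selections from $v$ gives a derivation from $v$. Its result is contained in the original result.

\begin{lemma}\label{lem:derivations}
Let $\Pi$ be any bracketed product of $Q_1,\ldots,Q_\ell$.
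\begin{enumerate}
\item[(i)] If $U$ is a result of $(0,a)$, then $(a\leftarrow U)\in\Pi$.
\item[(ii)] A node is true under $I$ iff it has a result contained in $I$.
\item[(iii)] Let $v$ be a node of a derivation from $(0,a)$ with result $B$, and let $U$ be any result of $v$. Then $\Pi$ contains a rule $a\leftarrow B^*$ with $U\subseteq B^*\subseteq U\cup B$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We use induction on $\ell$, the case $\ell=1$ being clear. Write $\Pi=\Pi'\Pi''$, where $\Pi'$ is a product of the first $s$ factors. Applying induction to the first $s$ steps of the derivation gives $(a\leftarrow D_s)\in\Pi'$. For $u\in D_s$, let $U_u$ be the result obtained by following the derivation from $(s,u)$. Induction gives $(u\leftarrow U_u)\in\Pi''$. Since $U=\bigcup_{u\in D_s}U_u$, the claim follows.

(ii) If the result of a derivation lies in $I$, all its nodes are true under $I$, by downward induction on the layer. Conversely, at each true node $(s,u)$ with $s<\ell$ we can select a rule of $Q_{s+1}$ with head $u$ and body in $I_{s+1}$. Following these selections gives a result contained in $I$.

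(iii) Let $\sigma$ be the given derivation, and let $\tau$ be a derivation from $v$ with result $U$. Use the selections of $\tau$ at the nodes of $\tau$, and those of $\sigma$ at the remaining nodes of $\sigma$. Following these selections from $(0,a)$ never leaves the nodes of $\sigma$ and $\tau$. So it gives a derivation with a result $B^*\subseteq U\cup B$. The selections on layers before that of $v$ are those of $\sigma$. Hence $v$ is reached, and so is every node of $\tau$. Thus $U\subseteq B^*$, and (i) applies.
\end{proof}

\subsection{The Hard Programs}

Identify $A$ with $\mathbb Z_n$, and put $r:=\lfloor(n-1)/2\rfloor$. Let $m,d\geq1$ be integers with
\begin{equation}\label{eq:parameters}
mn^2\leq\Big(\frac{r}{8d}\Big)^d.
\end{equation}
An \emph{index} is a triple $e=(i,j,s)\in A\times A\times\{1,\ldots,m\}$. We call $i$ its \emph{root} and $j$ its \emph{head}.

\begin{lemma}\label{lem:design}
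There are sets $B_e\subseteq A$, one for each index $e$, such that:
\begin{enumerate}
\item[(D1)] $B_e$ has $2d+1$ elements and contains the root of $e$;
\item[(D2)] $|B_e\cap B_f|\leq d$ whenever $e\neq f$;
\item[(D3)] if $B_e\cap B_f$ contains the roots of both $e$ and $f$, then these roots are equal.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $O(i):=\{i+1,\ldots,i+r\}$. For an index with root $i$ we take $B_e=\{i\}\cup S$, where $S$ is a $2d$-element subset of $O(i)$; note that \eqref{eq:parameters} implies $r\geq8d$. This gives (D1). It also gives (D3), since $2r<n$ prevents $i'\in O(i)$ and $i\in O(i')$ from holding together.

Choose the sets one at a time. For an earlier set $B_f$ and a uniformly random $S$,
\[
\Pr\big[|S\cap B_f|\geq d\big]\leq\binom{2d+1}{d}\Big(\frac{2d}{r}\Big)^d\leq\Big(\frac{8d}{r}\Big)^d.
\]
There are fewer than $mn^2$ earlier sets. By \eqref{eq:parameters}, some $S$ meets each of them in at most $d-1$ atoms. This choice preserves (D2).
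\end{proof}

Fix such sets and define
\[
H:=\{j\leftarrow B_{(i,j,s)}\mid i,j\in A,\ 1\leq s\leq m\}.
\]

\subsection{The Lower Bound}

The idea of the next proof is that a node can serve only one root or only one head. The last layer serves all $n$ roots and the first serves all $n$ heads. With fewer than $2n$ nodes on a layer, one factor has to make the transition for several indices at once.

\begin{proposition}\label{prop:lower}
Assume \eqref{eq:parameters}. Every decomposition of $H$ with $q<n$ auxiliary atoms has a factor with at least $(n-q)m$ non-Krom rules.
\end{proposition}

\begin{proof}
Let $Q_1,\ldots,Q_\ell$ be such a decomposition, and let $e$ be an index with head $j$. The node $(0,j)$ is true under $B_e$. By Lemma \ref{lem:derivations}(i) and (ii), it has a result which is a body of $H$ contained in $B_e$, and hence equal to $B_e$. Fix a derivation $\sigma_e$ from $(0,j)$ with result $B_e$.

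Call a node \emph{light} if it has a result with at most $d$ atoms, and \emph{heavy} otherwise. For every light node $v$, fix such a result $U(v)$. A head $j$ \emph{uses} $v$ if $v$ is a node of $\sigma_e$ for some index $e$ with head $j$. A node $v$ \emph{carries} an index $e$ with root $i$ if $v$ is a node of $\sigma_e$ and is false under $B_e-\{i\}$.

\smallskip
\emph{Claim 1. If $v$ is a light node of $\sigma_e$, then $U(v)\subseteq B_e$.}

Lemma \ref{lem:derivations}(iii) gives an index $f$ with $U(v)\subseteq B_f\subseteq U(v)\cup B_e$. Then $|B_f\cap B_e|\geq d+1$, so $f=e$ by (D2).

\smallskip
\emph{Claim 2. A heavy node is used by at most one head.}

Let $v$ be a node of $\sigma_e$ and of $\sigma_{e'}$, where $e$ and $e'$ have different heads. Following $\sigma_{e'}$ from $v$ gives a result $U\subseteq B_{e'}$ of $v$. Lemma \ref{lem:derivations}(iii), applied to $\sigma_e$, gives $U\subseteq B_f$ for an index $f$ with the same head as $e$. Since $f\neq e'$, (D2) gives $|U|\leq d$. So $v$ is light.

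\smallskip
\emph{Claim 3. Every index is carried by some node on every layer.}

Let $e$ have root $i$ and head $j$. Suppose all nodes of $\sigma_e$ on some layer are true under $B_e-\{i\}$. Then so are its nodes on all earlier layers, including $(0,j)$. This is impossible, since no body of $H$ fits into a set of $2d$ atoms.

\smallskip
\emph{Claim 4. All indices carried by a light node have the same root.}

Let the light node $v$ carry $e$, with root $i$. Claim 1 gives $U(v)\subseteq B_e$, and Lemma \ref{lem:derivations}(ii) gives $U(v)\not\subseteq B_e-\{i\}$. So $i\in U(v)$. If $v$ also carries $f$, then both roots lie in $U(v)\subseteq B_e\cap B_f$, and (D3) applies.

\smallskip
Call a layer \emph{full} if every $i\in A$ is the root of an index carried by a light node on that layer. Layer $\ell$ is full, because $(\ell,i)$ is light and carries all indices with root $i$. Layer $0$ is not full, because all its nodes are heavy by Lemma \ref{lem:derivations}(i). Choose $t$ such that layer $t$ is full and layer $t-1$ is not.

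By Claim 4, layer $t$ has at least $n$ light nodes, and therefore at most $q$ heavy ones. By Claim 2, there is a set $J$ of $n-q$ heads that use no heavy node on layer $t$. Since layer $t-1$ is not full, there is an atom $i$ such that no light node on layer $t-1$ carries an index with root $i$.

Consider the $(n-q)m$ indices $e$ with root $i$ and head in $J$. By Claim 3, each is carried by a node $v_e$ on layer $t-1$, and $v_e$ is heavy by the choice of $i$. Let $\rho_e\in Q_t$ be the rule selected by $\sigma_e$ at $v_e$, and let $C_e$ be its body. The nodes $(t,c)$ with $c\in C_e$ belong to $\sigma_e$, so they are light by the choice of $J$. Put
\[
W_e:=\bigcup_{c\in C_e}U((t,c)).
\]
Claim 1 gives $W_e\subseteq B_e$. By Lemma \ref{lem:derivations}(ii), all nodes $(t,c)$ with $c\in C_e$ are true under $W_e$. Hence $v_e$ is true under $W_e$ and has a result contained in $W_e$. As $v_e$ is heavy, we get $|W_e|>d$.

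Each set $U((t,c))$ has at most $d$ atoms, so $|C_e|\geq2$ and $\rho_e$ is not Krom. Moreover, $W_e$ depends only on the rule $\rho_e$. If $\rho_e=\rho_f$ for two of the indices under consideration, then $W_e\subseteq B_e\cap B_f$, and (D2) forces $e=f$. So $Q_t$ contains $(n-q)m$ distinct non-Krom rules.
\end{proof}

We can now state the main theorem.

\begin{theorem}\label{thm:main}
Let $n\geq641$ and $m(n):=\lfloor2^{\lfloor(n-1)/32\rfloor}/n^2\rfloor$. Then $m(n)\geq2$, and the following hold.
\begin{enumerate}
\item[(i)] Every program over $n$ atoms has a decomposition into single-rule programs with $n$ auxiliary atoms.
\item[(ii)] There is a program over $n$ atoms such that each of its decompositions with $q<n$ auxiliary atoms has a factor with at least $(n-q)m(n)$ non-Krom rules.
\end{enumerate}
Hence the least number of auxiliary atoms with which all programs over $n$ atoms decompose into single-rule programs is exactly $n$. The same is true for factors with at most $k$ non-Krom rules and arbitrarily many Krom rules, for any $1\leq k<m(n)$.
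\end{theorem}

\begin{proof}
Put $d:=\lfloor(n-1)/32\rfloor$. Then $d\geq20$ and $n\leq32(d+1)$. Since $(d+1)^2\leq2^{d-11}$ for $d\geq20$, we have $2n^2\leq2^d$, that is, $m(n)\geq2$. Since $r\geq16d$, condition \eqref{eq:parameters} holds with $m=m(n)$, and Proposition \ref{prop:lower} gives (ii). Part (i) follows from Theorem \ref{thm:upper} and the observation after it.
\end{proof}

\begin{remark}
Small programs already need $n$ auxiliary atoms. For large $n$, condition \eqref{eq:parameters} holds with $m=2$ and $d=3$. The resulting program has $2n^2$ rules with seven body atoms each, and it has no decomposition into single-rule programs with $n-1$ auxiliary atoms.
\end{remark}

\section{Decomposition Modulo Subsumption Equivalence}\label{sec:semantic}

The proof of Proposition \ref{prop:lower} relies on the product containing no redundant rules. In this section we prescribe only its van Emden--Kowalski operator. This calls for a different argument, and for large $n$ it saves exactly one atom.

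\begin{definition}
Programs $Q_1,\ldots,Q_\ell$ over $V$, $\ell\geq1$, form a \emph{simulation} of a program $P$ over $A$ if
\[
(T_{Q_1}\circ\dots\circ T_{Q_\ell})(I)\cap A=T_P(I)\qquad\text{for all }I\subseteq A.
\]
An atom $a$ is \emph{passive} in a program $Q$ if $Q$ has no rule with head $a$, or has exactly one such rule and its body is a single atom. Otherwise $a$ is \emph{active}.
\end{definition}

By \eqref{eq:T}, the factors of any product subsumption equivalent to $P$ form a simulation of $P$. A single-rule program has at most one active atom. A permutation program $\{\pi(a)\leftarrow a\mid a\in V\}$ has none.

\subsection{Test Systems}

Let $E\subseteq A\times A$. We call $(i,j)\in E$ a \emph{cell} in \emph{row} $i$ and \emph{column} $j$, and we assume that every row and every column contains at least two cells.

\begin{definition}
A \emph{test system} on $E$ assigns sets $B_{ij},Z_{ij}\subseteq A$ to each cell so that, for all cells $(i,j)$ and $(i',j')$:
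\begin{enumerate}
\item[(T1)] $i\in B_{ij}\cap Z_{ij}$;
\item[(T2)] if $j=j'$, then $B_{ij}\cap Z_{i'j'}\neq\emptyset$;
\item[(T3)] if $i\neq i'$ and $j\neq j'$, then $B_{ij}\cap Z_{i'j'}=\emptyset$ or $B_{i'j'}\cap Z_{ij}=\emptyset$.
\end{enumerate}
Its \emph{program} is $\{j\leftarrow B_{ij}\mid(i,j)\in E\}$.
\end{definition}

\begin{lemma}\label{lem:cover}
Let $Q_1,\ldots,Q_\ell$ be a simulation, with $q$ auxiliary atoms, of the program of a test system. There are sets $R_t,C_t\subseteq A$, $0\leq t\leq\ell$, such that:
\begin{enumerate}
\item[(a)] every cell $(i,j)$ satisfies $i\in R_t$ or $j\in C_t$;
\item[(b)] $C_0=A$, $R_\ell=A$ and $C_\ell=\emptyset$;
\item[(c)] $|R_t|+|C_t|\leq n+q$;
\item[(d)] for $t\geq1$, the program $Q_t$ has at least $|C_{t-1}-C_t|$ active atoms.
\end{enumerate}
\end{lemma}

\begin{proof}
Say that a monotone function $g\colon2^A\to\{0,1\}$ \emph{separates} the cell $(i,j)$ if $g(B_{ij})=1$ and $g(A-Z_{ij})=0$. If $g$ separates $(i,j)$ and $(i',j')$, monotonicity gives $B_{ij}\not\subseteq A-Z_{i'j'}$ and $B_{i'j'}\not\subseteq A-Z_{ij}$. By (T3), the two cells share a row or a column. Cells that pairwise share a row or a column all lie in one row or all lie in one column. To every $g$ that separates some cell, assign once and for all one \emph{label}: a row or column containing all cells that $g$ separates.

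Each node $v$, in the sense of \S\ref{sec:derivations}, defines a monotone function $g_v$ on $2^A$, with $g_v(I)=1$ iff $v$ is true under $I$. Let $R_t$ and $C_t$ be the sets of rows and of columns that label functions of nodes on layer $t$. Then (c) is immediate.

By (T2), the function of $(0,j)$ separates all cells in column $j$, for each $j\in A$. There are at least two such cells, so its label is column $j$. Likewise, by (T1), the function of $(\ell,i)$ has row $i$ as its label, for each $i\in A$. The other nodes on layer $\ell$ define the zero function, which has no label. This proves (b).

Suppose no function on layer $t$ separates the cell $(i,j)$. Then each node on that layer which is true under $B_{ij}$ is also true under $A-Z_{ij}$. The operators $T_{Q_t},\ldots,T_{Q_1}$ are monotone, so the same holds on layer $0$. This is false for $(0,j)$, which proves (a).

Finally, if $a$ is passive in $Q_t$, the function of $(t-1,a)$ is zero or is the function of a node on layer $t$. So only active atoms contribute to $C_{t-1}-C_t$, and each contributes at most one label. This proves (d).
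\end{proof}

\subsection{Krom Programs}

Lemma \ref{lem:cover} already gives explicit examples.

\begin{proposition}\label{prop:Krom}
Let $P=\{j\leftarrow i\mid(i,j)\in E\}$, with $E$ as above, and suppose that $|N(\{j\})\cap N(\{j'\})|\leq1$ for $j\neq j'$. If $P$ has a simulation with $q$ auxiliary atoms and at most one active atom in each factor, then
\[
q\geq\max_{1\leq s\leq n}\ \min_{|J|=s}\ \big(|N(J)|-s\big).
\]
\end{proposition}

\begin{proof}
The sets $B_{ij}:=\{i\}$ and $Z_{ij}:=N(\{j\})$ form a test system with program $P$. Indeed, (T1) and (T2) are clear, and a failure of (T3) would put both $i$ and $i'$ into $N(\{j\})\cap N(\{j'\})$.

Apply Lemma \ref{lem:cover}. As $t$ decreases from $\ell$ to $0$, the number $|C_t|$ goes from $0$ to $n$ and grows by at most one in each step. So for each $s$ there is a $t$ for which $J:=A-C_t$ has $s$ elements. By (a) we have $N(J)\subseteq R_t$, and (c) gives $|N(J)|+n-s\leq n+q$.
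\end{proof}

\begin{example}\label{exa:triangle}
Let $P$ consist of the six rules $x\leftarrow y$ with distinct $x,y\in\{a,b,c\}$. Taking $s=1$ gives $q\geq1$. So no product of single-rule programs and permutations over $\{a,b,c\}$ is subsumption equivalent to $P$.
\end{example}

\begin{example}
Take a projective plane of order $p$, and identify both its points and its lines with $A$, so that $n=p^2+p+1$. Let $P$ contain $j\leftarrow i$ whenever point $i$ lies on line $j$. For a set $J$ of $s$ lines, let $d_i$ count the lines of $J$ through $i$. Then $\sum_i d_i=s(p+1)$ and $\sum_i d_i^2=s(s+p)$. The Cauchy--Schwarz inequality gives
\[
|N(J)|\geq\frac{s(p+1)^2}{s+p}\geq n\Big(1-\frac ps\Big).
\]
With $s=\lceil p^{3/2}\rceil$, Proposition \ref{prop:Krom} gives $q\geq n-O(n^{3/4})$.
\end{example}

\subsection{A Complete Test System}

For an exact bound we need a test system in which every pair is a cell.

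\begin{lemma}\label{lem:complete}
For all sufficiently large $n$, there is a test system on $A\times A$ whose sets have $O(\log n)$ elements.
\end{lemma}

\begin{proof}
Identify $A$ with $\mathbb Z_n$ and put $K:=4+\lceil11\ln n\rceil$.

\smallskip
\emph{Step 1: a set with distinct sums.} For large $n$ there is a $K$-element set $D\subseteq\mathbb Z_n$ such that
\begin{equation}\label{eq:sums}
\text{a sum of three elements of $D$ determines its summands as a multiset.}
\end{equation}
To see this, choose integers from $[0,n/3)$ one at a time, so that sums of three never wrap around. Suppose a new integer $x$ destroys \eqref{eq:sums}. In the offending equation, cancel common copies of $x$ and pad both sides back to three terms with a fixed old element. Since the old set satisfies \eqref{eq:sums}, we obtain $kx+u=v$, where $k\in\{1,2,3\}$ and $u$ and $v$ are sums of $3-k$ and $3$ old elements. Counting the old elements too, at most $4K^5$ integers are excluded. This is less than $n/3$ for large $n$.

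Put $S_j:=j+D$. By padding, \eqref{eq:sums} also holds for sums of two elements. So a nonzero residue is a difference of two elements of $D$ in at most one way, and
\begin{equation}\label{eq:linear}
|S_j\cap S_{j'}|\leq1\qquad(j\neq j').
\end{equation}

\smallskip
\emph{Step 2: deleting a few atoms.} Define
\[
W_{ij}:=\{x\in S_j-\{i\}\mid\text{there is no }j'\neq j\text{ with }i,x\in S_{j'}\}.
\]
We claim that $|W_{ij}|\geq K-2$. If $i\in S_j$, then $W_{ij}=S_j-\{i\}$ by \eqref{eq:linear}.

Let $i\notin S_j$, and let $x=j+\alpha\in S_j-W_{ij}$. Then $i=j'+\beta$ and $x=j'+\gamma$ for some $j'$ and some $\beta,\gamma\in D$. So $i-j=\alpha+\beta-\gamma$, and $\alpha\neq\gamma$ because $i-j\notin D$. Any element $j+\alpha'$ of $S_j-W_{ij}$ similarly gives $i-j=\alpha'+\beta'-\gamma'$ with $\alpha'\neq\gamma'$. Hence
\[
\alpha+\beta+\gamma'=\alpha'+\beta'+\gamma,
\]
and \eqref{eq:sums} gives $\alpha'\in\{\alpha,\beta\}$. Thus $|S_j-W_{ij}|\leq2$, as claimed.

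\smallskip
\emph{Step 3: a tournament.} Orient each pair of distinct atoms independently and uniformly at random. Fix $j$ and $i\neq i'$. The set $W_{ij}\cap W_{i'j}$ has at least $K-4$ elements and contains neither $i$ nor $i'$. For its elements $x$, the events $i\to x\to i'$ are independent and have probability $1/4$. Since $n^3(3/4)^{K-4}<1$, some orientation provides such an $x$ for all $j$ and all $i\neq i'$. Fix it, and define
\[
B_{ij}:=\{i\}\cup\{x\in W_{ij}\mid i\to x\},\qquad
Z_{ij}:=\{i\}\cup\{x\in W_{ij}\mid x\to i\}.
\]
Then $B_{ij}\cap Z_{ij}=\{i\}$, and (T1) and (T2) hold.

\smallskip
\emph{Step 4: verification of} (T3). Let $i\neq i'$ and $j\neq j'$, and suppose that
\[
u\in B_{ij}\cap Z_{i'j'}\qquad\text{and}\qquad v\in B_{i'j'}\cap Z_{ij}.
\]
If $u=v$, this atom would equal both $i$ and $i'$. So $u$ and $v$ are distinct elements of $(\{i\}\cup W_{ij})\cap(\{i'\}\cup W_{i'j'})$. There are three cases.

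If neither lies in $\{i,i'\}$, then both lie in $S_j\cap S_{j'}$, contrary to \eqref{eq:linear}.

If exactly one lies in $\{i,i'\}$, we may assume by symmetry that it is $i$. Call the other $x$. Then $i,x\in W_{i'j'}\subseteq S_{j'}$ and $x\in W_{ij}$, contrary to the definition of $W_{ij}$.

Finally, let $\{u,v\}=\{i,i'\}$. Then either $i\in Z_{i'j'}$ and $i'\in Z_{ij}$, or $i'\in B_{ij}$ and $i\in B_{i'j'}$. Each alternative requires both $i\to i'$ and $i'\to i$, which is impossible.
\end{proof}

\subsection{Exact Bounds}

\begin{theorem}\label{thm:tradeoff}
Let $n$ be sufficiently large.
\begin{enumerate}
\item[(i)] For $0\leq q<n$, every program over $A$ has a decomposition with $q$ auxiliary atoms in which each factor has at most $n-q$ active atoms.
\item[(ii)] There is a program over $A$, with at most $n^2$ rules and bodies of size $O(\log n)$, such that each of its simulations with $q<n$ auxiliary atoms has a factor with at least $n-q$ active atoms.
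\end{enumerate}
\end{theorem}

\begin{proof}
(i) Choose $J\subseteq A$ with $|J|=q$, and let $X:=\{a'\mid a\in J\}$. The product of
\[
1_{A-J}\cup\{a\leftarrow a'\mid a\in J\}
\qquad\text{and}\qquad
\{(a\leftarrow B)\in P\mid a\notin J\}\cup1_X
\]
consists of the rules of $P$ with head outside $J$ and the rules $a\leftarrow a'$ for $a\in J$. For each $a\in J$ in turn, compose on the right with $\{a'\leftarrow B\mid(a\leftarrow B)\in P\}\cup1_{V-\{a'\}}$. The result is $P$. The first factor has no active atom, the second has at most $n-q$, and each further factor has at most one.

(ii) Take the program of the test system from Lemma \ref{lem:complete}, and apply Lemma \ref{lem:cover}. Every pair is a cell, so (a) says that $R_t=A$ or $C_t=A$ for each $t$. By (b), there is a least $t\geq1$ with $R_t=A$. Then $C_{t-1}=A$, by (b) if $t=1$ and by minimality otherwise. By (c) we have $|C_t|\leq q$. So $Q_t$ has at least $n-q$ active atoms by (d).
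\end{proof}

\begin{theorem}\label{thm:ss}
For $n\geq2$, every program over $n$ atoms is subsumption equivalent to a left-bracketed product of single-rule programs with $n-1$ auxiliary atoms. For all sufficiently large $n$, the number $n-1$ cannot be lowered, even if arbitrary bracketings and permutation factors are allowed.
\end{theorem}

\begin{proof}
The lower bound follows from Theorem \ref{thm:tradeoff}(ii). For the upper bound we may assume that the program $P$ has a rule, say with head $a$. Let $X:=\{b'\mid b\in A-\{a\}\}$ and $L:=\{b\leftarrow b'\mid b\in A-\{a\}\}$, and fix $b_0\in A-\{a\}$.

The program $\{a\leftarrow b_0\}\cup L$ is acyclic, so Lemma \ref{lem:acyclic} decomposes it. Composing it on the right with $\{b_0\leftarrow A\}\cup1_X$ gives $\{a\leftarrow A\}\cup L$. We append further factors of the form $\{c\leftarrow B\}\cup1_V$ with $c\notin B$. Such a factor keeps all rules present. For each rule with $c$ in its body, it also adds the rule obtained by replacing $c$ in the body with $B$.

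First treat the rules $a\leftarrow B$ of $P$ one after another, appending the factors $\{c\leftarrow B\}\cup1_V$ for all $c\in A-B$. These factors produce $a\leftarrow B$ from $a\leftarrow A$ by removing the atoms of $A-B$ one at a time. Every rule they add has head $a$ and a body between $B$ and $A$, so it is subsumed by $a\leftarrow B$. The rule $a\leftarrow A$ is subsumed too.

Next, for each rule $b\leftarrow B$ of $P$ with $b\neq a$, append $\{b'\leftarrow B\}\cup1_V$. This adds exactly $b\leftarrow B$.

The product is now $P^*\cup L$, where $P^*$ is a program over $A$ subsumption equivalent to $P$. The last factor contains $1_X$. Deleting these tautologies from it removes exactly $L$ from the product.
\end{proof}

Every monotone map $2^V\to2^V$ is the van Emden--Kowalski operator of a program, so Theorem \ref{thm:tradeoff} can also be read without reference to programs.

\begin{corollary}\label{cor:registers}
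Consider sequences of instructions, each of which overwrites one Boolean register by an arbitrary monotone function of all registers. The first $n$ registers hold the input at the start and the output at the end, and all others start at $0$. For all sufficiently large $n$, the least number of registers with which every monotone map $\{0,1\}^n\to\{0,1\}^n$ can be computed is $2n-1$.
\end{corollary}

\begin{proof}
Each instruction is the operator of a program with at most one active atom, so Theorem \ref{thm:tradeoff}(ii) gives the lower bound. For the upper bound, compute $n-1$ outputs in the extra registers, compute the last output in its own register, and copy the others back.
\end{proof}

\section{Related Work}\label{sec:related}

The closest work is \cite{Antic24}. Lemma \ref{lem:acyclic} and the idea of breaking cycles by renaming body atoms come from there, and Theorem \ref{thm:main}(i) is an easy consequence of them. Theorem \ref{thm:upper} refines the renaming, and its last step is the familiar way of carrying out a parallel assignment with one spare variable.

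Later papers of Anti\'c study Green's relations for programs \cite{Antic23}, decompositions into Krom programs under a body-union operation \cite{Antic26a}, and generators for Krom programs \cite{Antic26b}. The last of these shows that three programs generate all Krom programs over a finite alphabet when union is available as well as composition. Here only composition is available. To our knowledge, the number of auxiliary atoms needed in this setting had not been determined.

Programs can be viewed as multirelations, and sequential composition then becomes Peleg's composition \cite{Peleg}. Krom programs without facts are Boolean matrices. It is classical that there are prime Boolean matrices \cite{dCG}, and the matrix of Example \ref{exa:triangle} is one. Thus an obstruction to factoring within the Krom fragment over a fixed alphabet has long been known. Our lower bounds allow non-Krom factors and a larger alphabet.

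In memoryless computation, every map $\{0,1\}^n\to\{0,1\}^n$ is computed with $n$ registers by unrestricted single-register updates \cite{BGT,GR}. Chen, Mortveit and Reidys \cite[Theorem 4.1]{CMR} show that some monotone map has no monotone sequentialization, where each coordinate is updated once and none is added. Corollary \ref{cor:registers} permits any number of updates and gives the exact number of extra registers for large $n$. The number of extra automata needed to sequentialize a network under a prescribed update schedule, without a monotonicity requirement, is studied in \cite{Bridoux,BGPST}.

Several of our tools are borrowed. Exchanging parts of derivations, as in Lemma \ref{lem:derivations}(iii), is a standard method for monotone arithmetic circuits \cite{JS,Schnorr}. Lemma \ref{lem:design} is the greedy construction of sets with small intersections (cf.\ \cite{NW}), with an added orientation. Separating pairs of inputs by monotone functions goes back at least to Karchmer and Wigderson \cite{KW}, and (T3) is a fooling-set condition. The sets in Lemma \ref{lem:cover} form a sequence of vertex covers of a bipartite graph, as in reconfiguration problems \cite{Ito}. Disjunctions with at most one common variable, as in Proposition \ref{prop:Krom}, were used by Nechiporuk \cite{Nechiporuk} to bound monotone circuit size. Lemma \ref{lem:complete} combines the usual greedy construction of Sidon-type sets with a random tournament argument in the style of Erd\H{o}s \cite{Erdos}.

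\section{Future Work}

We have not optimized the threshold $641$, and we leave the exact values for small alphabets open. We also leave open the best exponent in Theorem \ref{thm:main}(ii). Exponential growth is the right order, since the construction in Theorem \ref{thm:tradeoff}(i) with $q=n-1$ uses at most $2^n$ non-Krom rules in each factor. A further question is the complexity of computing the least number of auxiliary atoms for a given program.

\section{Conclusion}

The decomposition of acyclic programs into single-rule programs extends to all nonempty programs, at a cost in auxiliary atoms bounded by the excess. For $n\geq641$ the worst-case cost is exactly $n$, so the alphabet must be doubled, and this remains so for factors with $2^{\Omega(n)}$ rules. For sufficiently large $n$, passing to subsumption equivalence lowers the cost for single-rule factors by exactly one atom.

\end{document}
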